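# ON THE LINEAR CONVERGENCE OF DESCENT METHODS WITHOUT POSITIVE CURVATURE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Luo and Tseng showed that gradient projection, matrix splitting and coordinate descent converge linearly when minimizing $g(Ex)+\langle q,x\rangle$ over a polyhedral set, provided that the Hessian of $g$ is positive definite at the solution. We remove this proviso for all terms of $g$ that depend on a single variable. Their error bound stays valid once the residual is augmented by the lengths of finitely many line searches. The methods, interleaved with those line searches, converge linearly however flat the terms are. Our main tool is a convergence theorem that needs no sufficient decrease of the cost, no growth condition, and no smoothness of the univariate terms. It implies that a line search method converges linearly, uniformly on a level set, exactly when its step lengths bound the distance to the solution set. We also determine the sets of search directions for which convergence is global at a rate independent of the univariate terms and of $q$.

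**KEY WORDS:** Linear convergence, error bound, degenerate minimizer, elementary direction, coordinate descent, gradient projection.

## 1 Introduction

Many convex programs, among them the duals of linearly constrained quadratic and entropy problems, ask for the minimum of $f(x)=g(Ex)+\langle q,x\rangle$ over a polyhedral set $X$. Even when $g$ is strictly convex, the solution set may be unbounded. Luo and Tseng [LuT92] nevertheless proved that the distance to this set is locally of the order of the residual
$$R(x)=x-[x-\nabla f(x)]^+,$$
where $[\cdot]^+$ is the projection onto $X$. They deduced that gradient projection, matrix splitting and coordinate descent converge linearly. Their essential hypothesis is that $\nabla^2g$ is positive definite at the solution.

This result has been extended to general feasible descent methods [LuT93], to whole level sets [WaL14], and to nonsmooth regularizers [TsY09], [ZhS17]; see [LiL26] for a current account. For smooth costs, a bound in terms of $R$ amounts to quadratic growth [DrL18], which is also necessary for gradient projection to converge linearly [NNG19]. The theory therefore stops where the curvature vanishes, as it does for $(x_1-x_2)^2+(x_1+x_2)^4$. Such terms arise in $\ell_p$ regression with a zero residual and in networks with an idle arc. Hölder growth then yields sublinear estimates [BNPS17], and adaptive stepsizes yield a nearly linear rate under fourth-order growth [DDJ24]. Even with positive curvature, the rate of coordinate descent can be arbitrarily poor for fixed $g$ and $E$ [GlI26].

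A second body of work treats separable costs by descent along the elementary directions of Rockafellar [Roc69], [Roc81]. A best-improvement choice of direction reduces the cost gap geometrically [Wei74]. A minimum-mean choice does the same for the violation of the optimality conditions [KaM97]. Neither property gives a linear rate for the iterates when the cost is very flat. Such a rate is obtained in [HoS90] by solving discretized problems on successively finer grids.

We show that ordinary descent methods need neither curvature nor an imposed scale. We extend the error bound of [LuT92] and its algorithmic consequences to costs with arbitrarily flat univariate terms (Theorems 2.2 and 5.1). The price is a fixed finite set of additional line searches, and this set is empty in the setting of [LuT92]. The usual passage from an error bound to a rate is unavailable here, because the decrease in cost no longer controls the step length. Our main result, Theorem 3.1, replaces it.

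To state the problem precisely, let
$$F(x)=g_0(E_0x)+\sum_{j=1}^m g_j(E_jx)+\langle q,x\rangle,\qquad x\in\mathbb R^n, \tag{1.1}$$
where $E_0$ is a matrix, possibly zero, and $E_1,\dots,E_m$ are row vectors. Let $X^*$ be the set of minimizers of $F$, let $v^*$ be the minimum value, and let $\phi(x)=\operatorname{dist}(x,X^*)$. Throughout, $X^*$ is nonempty and $v^*$ is finite. We work under one of two assumptions.

**Assumption 1.1.**

(a) $g_1,\dots,g_m$ are closed proper convex functions on $\mathbb R$.

(b) $g_0$ is finite and, for some $\mu>0$, is $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient.

Part (a) allows kinks, linear pieces, infinite slopes and flatness of infinite order. It also allows indicators of intervals, and hence all polyhedral constraints.

**Assumption 1.2.** For some $l\in\{0,\dots,m\}$:

(a) Each of $g_0,\dots,g_l$ is strictly convex and twice continuously differentiable on an open effective domain, and tends to $\infty$ at its boundary.

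(b) $g_{l+1},\dots,g_m$ are indicators of closed intervals.

(c) $\nabla^2g_0(E_0x^*)$ is positive definite for $x^*\in X^*$.

Under Assumption 1.2, $X$ denotes the polyhedral set defined by the terms in (b), and $f$ the sum of the other terms of (1.1). The case $l=0$ is exactly the setting of [LuT92]. The second derivatives of $g_1,\dots,g_l$ may vanish.

Section 2 contains the error bounds and Section 3 the general convergence theorem. Section 4 applies them to line search methods, and Section 5 to the three methods of [LuT92]. Section 6 discusses limitations.

Norms are Euclidean. We write $E$ for the matrix obtained by stacking $E_0,\dots,E_m$, and $S$ for the one obtained from $E_1,\dots,E_m$. A *line search* from $x\in\operatorname{dom}F$ along $a\ne0$ moves to the minimizer of $F$ on $x+\mathbb Ra$ that is nearest to $x$. Its length is denoted by $\rho_a(x)$. For a finite set $\mathcal A$ we put $\rho_{\mathcal A}=\max_{a\in\mathcal A}\rho_a$, with $\rho_\emptyset=0$.

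## 2 Error Bounds Without Curvature

In this section we bound $\phi$ by the lengths of line searches. Assumption 1.1 is in force through Theorem 2.1. We begin by absorbing the linear term.

**Lemma 2.1.** There are closed proper convex functions $h_0,\dots,h_m$, each attaining the minimum value zero, such that $h_0-g_0$ is affine and
$$F(x)=v^*+\sum_{j=0}^m h_j(E_jx),\qquad\forall x. \tag{2.1}$$

**Proof.** If $j\ge1$ and $E_jx$ is constant on $\operatorname{dom}F$, restrict $g_j$ to that single value. This leaves $F$ unchanged. Any $x$ in the relative interior of $\operatorname{dom}F$ now has $E_jx$ in the relative interior of $\operatorname{dom}g_j$ for all $j$. Fix $x^*\in X^*$. By [Roc70, Theorems 23.8 and 23.9], there are $\pi_j\in\partial g_j(E_jx^*)$ with $q+\sum_jE_j^T\pi_j=0$. Take $h_j(t)=g_j(t)-g_j(E_jx^*)-\langle\pi_j,t-E_jx^*\rangle$. **Q.E.D.**

Let $Z_j$ be the zero set of $h_j$. Then $Z_0$ is a single point $t_0^*$, the other $Z_j$ are closed intervals, and $X^*=\{x\mid E_jx\in Z_j\ \forall j\}$.

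Whenever elementary directions are used, we assume that $S$ has rank $n$. This can be arranged by appending rows with $g_j=0$. The *support* of $a$ is the set of $j\geq1$ with $E_ja\ne0$. A nonzero vector of a subspace $U$ is *elementary in* $U$ if its support is minimal among the nonzero vectors of $U$. We write $w\sqsubseteq v$ if $E_jw$ lies between $0$ and $E_jv$ for every $j\ge1$. The next two facts are from [Hof52] and [Roc69], respectively.

**Lemma 2.2.**

(a) There is a constant $H$, depending only on $E$, with the following property. If $T_0$ is a singleton, $T_1,\dots,T_m$ are closed intervals, and $P=\{x\mid E_jx\in T_j\ \forall j\}$ is nonempty, then $\operatorname{dist}(x,P)^2\le H^2\sum_j\operatorname{dist}(E_jx,T_j)^2$ for all $x$.

(b) An elementary vector of $U$ is determined by its support up to scaling. Every $v\in U$ is a sum of at most $n$ vectors $a_i\sqsubseteq v$ that are elementary in $U$.

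Let $\mathcal E_0$ contain one vector from each elementary line of $\ker E_0$. Let $\mathcal E$ consist of $\mathcal E_0$ and one vector from each elementary line of $\mathbb R^n$. These finite sets depend only on $E$.

The next lemma bounds a line search from above.

**Lemma 2.3.** Line searches are well defined. For each $a\neq0$ there is a constant $c$, depending only on $E$, $\kappa$ and $a$, such that $\rho_a(x)\le c\|x-y\|$ whenever $x,y\in\operatorname{dom}F$ and $y$ minimizes $F$ on $y+\mathbb Ra$. In particular, $\rho_a\le c\phi$.

**Proof.** Let $s_0$ be the least nonnegative number such that $s_0\|E_ja\|\ge\kappa\|E_j(x-y)\|$ for all $j\ge0$ with $E_ja\ne0$. Put $w=x+s_0a$. Let $s>0$ and suppose that $w+sa\in\operatorname{dom}F$, so that $w\in\operatorname{dom}F$. We claim that
$$g_j(E_j(w+sa))-g_j(E_jw)\ \ge\ g_j(E_j(y+sa))-g_j(E_jy),\qquad\forall j.$$
Only indices with $E_ja\neq0$ matter. For $j\ge1$ the claim follows from convexity, since $E_jw$ lies at or beyond $E_jy$ in the direction $E_ja$. For $j=0$, the derivative in $s$ of the left side minus the right side is at least $\mu s_0\|E_0a\|^2-\kappa\mu\|E_0(x-y)\|\|E_0a\|\ge0$.

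Summing gives $F(w+sa)-F(w)\ge F(y+sa)-F(y)\ge0$. The same argument applies to $-a$. Since $F$ is closed, it attains its minimum on $x+\mathbb Ra$ within distance $s_0\|a\|$ of $x$. Any $y\in X^*$ may be used. **Q.E.D.**

The lower bound rests on a sign-compatible decomposition, as do the proximity theorems of [HoS90].

**Lemma 2.4.** Let $x\in\operatorname{dom}F$, let $x^*$ minimize $\|S(x^*-x)\|$ over $X^*$, and put $v=x^*-x$.

(a) If $w\sqsubseteq v$ and $j\ge1$, then $h_j(E_j(x+sw))$ is nonincreasing in $s\in[0,1]$.

(b) We can write $v=u+a_1+\dots+a_k$ with $k\le n$, $u\sqsubseteq v$ and $\|u\|\le H\|E_0v\|$. Here each $a_i$ is elementary in $\ker E_0$, and $F$ decreases strictly along the segment from $x$ to $x+a_i$. In particular, $\|a_i\|\le\rho_{a_i}(x)$.

**Proof.** Part (a) holds because $E_j(x+sw)$ moves toward the minimizer $E_jx^*$ of $h_j$ without passing it.

The system $E_0w=0$, $w\sqsubseteq v$ is solved by $0$. By Lemma 2.2(a) it has a solution $w$ with $\|v-w\|\le H\|E_0v\|$. Put $u=v-w$ and decompose $w$ in $\ker E_0$ by Lemma 2.2(b).

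Let $a$ be one of the summands. By (a), every term of (2.1) is nonincreasing from $x$ to $x+a$. If $F$ is not strictly decreasing, all terms are constant from $x+sa$ to $x+a$ for some $s\in[0,1)$. A convex function that is constant on a nondegenerate interval is minimal there. Hence each $h_j$ with $E_ja\ne0$ vanishes between $E_j(x+sa)$ and $E_jx^*$. This interval contains $E_j(x^*-(1-s)a)$. Thus $x^*-(1-s)a\in X^*$, contrary to the choice of $x^*$. **Q.E.D.**

Our first bound holds on the entire domain of $F$.

**Theorem 2.1.** Under Assumption 1.1,
$$\phi(x)\le\tau\rho_{\mathcal E}(x),\qquad\forall x\in\operatorname{dom}F,$$
where $\tau$ depends only on $E$ and $\kappa$. If $E_0=0$, one may take $\tau=n$.

**Proof.** Use Lemma 2.4 and put $\delta=\|E_0v\|$. Then $\phi(x)\le H\delta+n\rho_{\mathcal E}(x)$, so we may suppose $\delta>0$.

We have $\langle\nabla h_0(E_0x),E_0u\rangle\le-\mu\delta^2$. Decomposing $u$ in $\mathbb R^n$, we find an elementary $a\sqsubseteq u$ with $\langle\nabla h_0(E_0x),E_0a\rangle\le-\mu\delta^2/n$. Since $\|\nabla h_0(E_0x)\|\le\kappa\mu\delta$ and $\|Sa\|\le\|Su\|$,
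$$\delta/(n\kappa)\le\|E_0a\|\le c\delta,$$
where $c$ depends only on $E$. The derivative of $h_0(E_0(x+sa))$ is at most $-\mu\delta^2/n+s\kappa\mu c^2\delta^2$. By Lemma 2.4(a), $F(x+sa)$ therefore decreases strictly up to $s_1=\min\{1,1/(n\kappa c^2)\}$. Hence $\rho_a(x)\ge s_1\delta/(n\kappa\|E_0\|)$. **Q.E.D.**

[Luo and Tseng asked about a global form of their bound. Some change of residual is needed for this: when $f(x)=x$ and $X=[0,\infty)$, we have $R(x)=\min\{x,1\}$.]

We turn to Assumption 1.2. Let $\bar E$ be the matrix obtained by stacking $E_0,\dots,E_l$, and let $g(t)=\sum_{j\le l}g_j(t_j)$.

**Lemma 2.5.** Under Assumption 1.2 the following hold.

(a) $\bar Ex$ has a constant value $t^*$ on $X^*$. The image under $\bar E$ of a level set $\{F\le\zeta\}$ lies in a compact convex subset of $\operatorname{dom}g$, which shrinks to $t^*$ as $\zeta\downarrow v^*$. Moreover, $\phi$ is bounded on each level set.

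(b) There is a function $\tilde g_0$ that satisfies Assumption 1.1(b), for some $\kappa$, and equals $g_0$ near $t_0^*$. Substituting it in (1.1) gives a cost $\tilde F$ with the same solution set.

**Proof.** (a) Fix $x^*\in X^*$ and $t^*=\bar Ex^*$. The closed convex function $G(t)=g(t)-g(t^*)-\langle\nabla g(t^*),t-t^*\rangle$ is nonnegative and vanishes only at $t^*$. Its level sets are therefore compact and shrink to $t^*$. Optimality of $x^*$ gives $G(\bar Ex)\le f(x)-v^*$ on $X$, which proves the first two assertions.

It follows that $\langle q,x\rangle$ is bounded on level sets. The last assertion follows from Hoffman's bound for $X^*=\{x\in X\mid\bar Ex=t^*,\ \langle q,x-x^*\rangle=0\}$.

(b) Let $Q$ be the second-order Taylor polynomial of $g_0$ at $t_0^*$. Let $\chi$ be smooth, compactly supported, and equal to one near the origin. Put $\tilde g_0=Q+\chi((\cdot-t_0^*)/\epsilon)(g_0-Q)$. As $\epsilon\downarrow0$, its Hessian tends uniformly to $\nabla^2g_0(t_0^*)$, so a small $\epsilon$ gives Assumption 1.1(b).

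Each point of $X^*$ is a local, hence global, minimizer of $\tilde F$. By Lemma 2.1, all minimizers of $\tilde F$ then satisfy $E_0x=t_0^*$, where $\tilde F=F$. **Q.E.D.**

Define
$$\mathcal E_\flat=\{a\in\mathcal E_0\mid\bar Ea\ne0\}.$$
On a line in one of these directions through a point of $\operatorname{dom}F$, the functions $F$ and $\tilde F$ differ by a constant. Thus Lemma 2.3 applies to these directions. If $l=0$, then $\mathcal E_\flat$ is empty and the next result gives [LuT92, Theorem 2.1].

**Theorem 2.2.** Under Assumption 1.2, for every $\zeta\in\mathbb R$ there is a $\tau$ such that
$$\phi(x)\le\tau\big(\|R(x)\|+\rho_{\mathcal E_\flat}(x)\big)\qquad\text{whenever }F(x)\le\zeta .$$

**Proof.** We write $c$ for constants independent of $x$. By Lemma 2.5(a), $\nabla f$ is bounded and Lipschitz continuous on the level set. Let $R=R(x)$, and let $\bar x$ be the point of $X^*$ nearest to $x$. The projection inequality reads
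$$\langle\nabla f(x)-R,\ x-R-\bar x\rangle\le0. \tag{2.2}$$
Since $\phi$ is bounded on the level set, it gives
$$f(x)-v^*\le\langle\nabla f(x),x-\bar x\rangle\le(\|\nabla f(x)\|+\phi(x))\|R\|\le c\|R\|. \tag{2.3}$$
Combining (2.2) with $\langle\nabla f(\bar x),x-R-\bar x\rangle\ge0$ also gives
$$\langle\nabla f(x)-\nabla f(\bar x),x-\bar x\rangle\le c\|R\|\phi(x).$$
Each $g_j$ contributes a nonnegative amount to the left side. The contribution of $g_0$ is at least a positive multiple of $\|E_0x-t_0^*\|^2$, because $g_0$ is convex, is strongly convex near $t_0^*$, and $E_0x$ is bounded. Hence
$$\|E_0x-t_0^*\|^2\le c\|R\|\phi(x). \tag{2.4}$$

Apply Lemma 2.4(b) to $\tilde F$. If $\bar Ea_i\ne0$, then $\|a_i\|\le\rho_{\mathcal E_\flat}(x)$. If $\bar Ea_i=0$, then $x+a_i\in X$ and
$$0<-\langle q,a_i\rangle=f(x)-f(x+a_i)\le f(x)-v^*.$$
There are finitely many elementary lines, so in this case (2.3) gives $\|a_i\|\le c\|R\|$. Bounding $u$ by (2.4), we obtain
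$$\phi(x)\le c\sqrt{\|R\|\phi(x)}+c\|R\|+n\rho_{\mathcal E_\flat}(x),$$
and the result follows. **Q.E.D.**

## 3 A General Linear Convergence Theorem

In this section we convert an error bound into a linear rate without comparing step lengths with cost decreases. Assumption 1.1 is in force. Put
$$D(w,y)=g_0(E_0w)-g_0(E_0y)-\langle\nabla g_0(E_0y),E_0(w-y)\rangle .$$

Fix a finite family $\mathcal V$ of subspaces of $\mathbb R^n$ and a number $\theta\in(0,1)$. A step from $x$ to $y$, both in $\operatorname{dom}F$, is called *stable* if $y=x$, or if $y-x$ lies in some $V\in\mathcal V$ such that
$$F(w)>F(y),\qquad F'(y;w-y)\ge-(1-\theta)D(w,y) \tag{3.1}$$
for all $w\in x+V$ with $\|w-x\|\le\theta\|y-x\|$. Here $F'$ is the directional derivative. [In words, the step would still descend had it started slightly elsewhere, and only the curvature of $g_0$ may pay for overshooting.]

**Theorem 3.1.** Let $\{x^r\}$ be a sequence with stable steps $d^r=x^{r+1}-x^r$. Suppose that, for some $\tau$ and some integer $B\geq 1$,
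$$\|d^r\|\le\tau\phi(x^r),\qquad\phi(x^r)\le\tau\sum_{s=r}^{r+B-1}\|d^s\|,\qquad\forall r. \tag{3.2}$$
Then $\{x^r\}$ converges to some $x^\infty\in X^*$, and
$$\|x^r-x^\infty\|\le\sum_{s\ge r}\|d^s\|\le C\beta^r\phi(x^0),\qquad\forall r. \tag{3.3}$$
The constants $C$ and $\beta\in(0,1)$ depend only on $E,\kappa,\mathcal V,\theta,\tau$ and $B$.

The costs in question form no useful compact family, since their terms may have wildly different sizes. We therefore take limits of trajectories instead, and construct a cost for each limit afterwards.

Given a representation (2.1), let $z_j^r$ be $E_jx^r$ minus its projection onto $Z_j$, and let $z^r=(z_0^r,\dots,z_m^r)$. By Lemma 2.2(a),
$$\|z^r\|\le\|E\|\phi(x^r),\qquad\phi(x^r)\le H\|z^r\|. \tag{3.4}$$
Call $\omega=(d^r,z^r)_{r\ge0}$ the *trace* of the sequence. Keep $E,\kappa,\mathcal V,\theta,\tau,B$ fixed, and let the cost, its representation and the sequence vary. Let $\Omega$ be the closure of the set of all resulting traces under termwise convergence.

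The set $\Omega$ is invariant under the shifts $\omega\mapsto\omega[k]=(d^{r+k},z^{r+k})_{r\ge0}$. It is also invariant under multiplication by $\lambda>0$, as is seen by replacing $F$ with $F(\cdot/\lambda)$. By (3.2) and (3.4), there is a $c\ge1$ such that every $\omega\in\Omega$ satisfies
$$\|d^r\|\le c\|z^r\|,\qquad\|z^{r+1}\|\le c\|z^r\|,\qquad\|z^r\|\le c\sum_{s=r}^{r+B-1}\|d^s\|. \tag{3.5}$$
In particular, $\{\omega\in\Omega\mid\|z^0\|=1\}$ is compact and metrizable.

For $\omega\in\Omega$ put $t_j^r=E_j(d^0+\dots+d^{r-1})$. The following relation holds for traces and passes to limits:
$$z_j^r-z_j^s=t_j^r-t_j^s\qquad\text{if }j=0,\text{ or if }j\ge1\text{ and }z_j^rz_j^s>0. \tag{3.6}$$

**Lemma 3.1.** Let $\omega\in\Omega$ and $N\ge1$. There exist a $1$-strongly convex function $\psi_0\ge0$ with $\kappa$-Lipschitz gradient and $\psi_0(0)=0$, and convex functions $\psi_j$ on $\operatorname{conv}\{t_j^0,\dots,t_j^N\}$ for $j\ge1$, such that the numbers
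$$\Psi_r=\psi_0(z_0^r)+\sum_{j\ge1}\psi_j(t_j^r),\qquad0\le r\le N,$$
have the following properties.

(a) For $r<N$, we have $\Psi_r-\Psi_{r+1}\ge\frac\theta4\|E_0d^r\|^2$. Moreover, $\Psi_r>\Psi_{r+1}$ if $d^r\ne0$.

(b) If $j\ge1$, $r<N$, and $[u-2\epsilon,u+2\epsilon]$ lies between $t_j^r$ and $t_j^{r+1}$, then the slope of $\psi_j$ varies by at most $(\Psi_r-\Psi_{r+1})/\epsilon$ on $(u-\epsilon,u+\epsilon)$.

(c) Let $j\ge1$ and $r\le N$. If $z_j^r\ge0$, then $\psi_j$ is nondecreasing to the right of $t_j^r$. If $z_j^r\le0$, then it is nonincreasing to the left of $t_j^r$.

**Proof.** Let $\gamma>0$ be a lower bound for all nonzero numbers $|t_j^r-t_j^s|$ with $j\ge1$ and $r,s\le N$. Put $\eta=\theta\gamma/4$.

Choose a cost $F$ and a sequence $\{\hat x^r\}$ whose trace $(\hat d^r,\hat z^r)$ is close to $\omega$ for $r\le N$. Translating and rescaling $F$, we may assume that $\hat x^0=0$ and $\mu=1$. Put $\hat t_j^r=E_j\hat x^r$. We take the approximation so close that
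$$|\hat t_j^r-t_j^r|+|\hat z_j^r-z_j^r|<\eta,\qquad j\ge1,\ r\le N, \tag{3.7}$$
and that the following hold for each $r<N$ with $d^r\ne0$:

(i) Condition (3.1) holds with $y=\hat x^{r+1}$ at both $w=y-d^r$ and $w=y-(1-\theta/2)d^r$.

(ii) If $E_0d^r\ne0$, then $\kappa\|\hat z_0^{r+1}-z_0^{r+1}\|\le\frac\theta4\|E_0d^r\|$.

Property (i) can be arranged because $\mathcal V$ is finite. Indeed, once $\hat d^r$ is close to $d^r$, every member of $\mathcal V$ containing $\hat d^r$ contains $d^r$, and both points $w$ lie within $\theta\|\hat d^r\|$ of $\hat x^r$.

Put $\psi_0=h_0(t_0^*+\cdot)$. For $j\ge1$, let $\alpha<\alpha'$ be consecutive values among $t_j^0,\dots,t_j^N$. For $u\in(\alpha,\alpha')$, define $\psi_j'(u)$ as the right derivative of $h_j$ at the projection of $u$ onto $[\alpha+\eta,\alpha'-\eta]$. By (3.7), these projections lie in the interior of $\operatorname{dom}h_j$. Thus $\psi_j'$ is bounded and nondecreasing, and we let $\psi_j$ be a primitive of it. (If all the values coincide, take $\psi_j=0$.)

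The minimizer $\hat t_j^r-\hat z_j^r$ of $h_j$ is less than $t_j^r+\eta$ if $z_j^r\ge0$, and greater than $t_j^r-\eta$ if $z_j^r\le0$. This proves (c).

If $d^r=0$, then $\Psi_r=\Psi_{r+1}$. So fix $r<N$ with $d=d^r\ne0$, and put $y=\hat x^{r+1}$ and $J=\{j\ge1\mid E_jd\ne0\}$. For $j\in J$, the numbers $E_jd$ and $E_j\hat d^r$ have the same sign. Let $\sigma_j$ be the one-sided derivative of $h_j$ at $\hat t_j^{r+1}$ on the side from which the step arrives. Then
$$F'(y;-d)=-\langle\nabla\psi_0(\hat z_0^{r+1}),E_0d\rangle-\sum_{j\in J}\sigma_jE_jd .$$
No summand $-\sigma_jE_jd$ equals $+\infty$, and the total is bounded below by (i). Hence all $\sigma_j$ are finite.

For $u$ between $t_j^r$ and $t_j^{r+1}$, the projection defining $\psi_j'(u)$ lies strictly on the arrival side of $\hat t_j^{r+1}$. Therefore $(\sigma_j-\psi_j'(u))E_jd\ge0$, and
$$G_j:=\int_{t_j^r}^{t_j^{r+1}}(\sigma_j-\psi_j'(u))\,du\ge0 .$$
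Put also $G_0=\psi_0(z_0^r)-\psi_0(z_0^{r+1})+\langle\nabla\psi_0(\hat z_0^{r+1}),E_0d\rangle$. Then
$$\Psi_r-\Psi_{r+1}=F'(y;-d)+G_0+\sum_{j\in J}G_j. \tag{3.8}$$

The function $z\mapsto\psi_0(z-E_0d)-\psi_0(z)$ has Lipschitz constant $\kappa\|E_0d\|$. Hence (ii) gives $|G_0-D(y-d,y)|\le\frac\theta4\|E_0d\|^2$. Since $D(y-d,y)\ge\frac12\|E_0d\|^2$, property (i) yields
$$F'(y;-d)+G_0\ge\tfrac\theta4\|E_0d\|^2 .$$
This proves the first part of (a). It also shows that $G_j\le\Psi_r-\Psi_{r+1}$ for $j\in J$.

To obtain (b), consider whichever of $[u-2\epsilon,u-\epsilon]$ and $[u+\epsilon,u+2\epsilon]$ the step crosses first. On that interval, $|\sigma_j-\psi_j'|$ is at least the variation in question. So $\epsilon$ times this variation is at most $G_j$.

Finally, suppose that $\Psi_r=\Psi_{r+1}$. Then $E_0d=0$, so $G_0=0$, and (3.8) forces $F'(y;-d)=0$ and $G_j=0$ for all $j\in J$. Thus $h_j$ is affine with slope $\sigma_j$ between $t_j^r+\eta\operatorname{sign}(E_jd)$ and $\hat t_j^{r+1}$. Since $\frac\theta2|E_jd|\ge2\eta$, this interval contains $E_jw$ for $w=y-(1-\theta/2)d$. Hence
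$$F(w)=F(y)+(1-\theta/2)F'(y;-d)=F(y),$$
contrary to (i). **Q.E.D.**

We next show that a limit trajectory cannot return to itself at the same or a larger scale.

**Lemma 3.2.** There is no $\omega\in\Omega$ with $z^0\ne0$ such that $\omega[r_k]/\lambda_k\to\omega$ for some $r_k\to\infty$ and $\lambda_k\ge1$.

**Proof.** Suppose that there is. By (3.5), some $d^s$ with $s<B$ is nonzero. Passing to a subsequence, we may assume that $r_k$ increases and that one of two cases holds.

*Case 1: $\lambda_k\ge\lambda>1$ for all $k$.* Take $k$ large and apply Lemma 3.1 with $N=r_k$. Let $j\ge1$. If $z_j^0>0$, then $z_j^{r_k}>z_j^0$, so $t_j^{r_k}>t_j^0$ by (3.6). Lemma 3.1(c) then gives $\psi_j(t_j^{r_k})\ge\psi_j(t_j^0)$. The same inequality holds if $z_j^0<0$, by symmetry. It also holds if $z_j^0=0$, since $t_j^0$ then minimizes $\psi_j$.

For $j=0$, convexity gives $\psi_0(z_0^{r_k})\ge\lambda\psi_0(z_0^{r_k}/\lambda_k)$, and so
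$$\psi_0(z_0^{r_k})-\psi_0(z_0^0)\ge\|z_0^0\|\Big(\tfrac{\lambda-1}2\|z_0^0\|-\lambda\kappa\|z_0^{r_k}/\lambda_k-z_0^0\|\Big).$$
The right side does not involve $\psi_0$ and is nonnegative for large $k$. Thus $\Psi_{r_k}\ge\Psi_0$, contrary to Lemma 3.1(a).

*Case 2: $\lambda_k\to1$.* Now $\omega[r_k]\to\omega$. Say that $j\in\{0,\dots,m\}$ *moves* at time $r$ if $E_jd^r\ne0$. Call $j$ *live* if it moves at some time and $z_j^r\ne0$ for some $r$.

If $j$ is not live, its term in $\Psi_r$ is independent of $r$, by (3.6) and Lemma 3.1(c). So Lemma 3.1(a) shows that some index is live. For live $j$,
$$t_j^{r+r_k}\to t_j^r\quad\text{as }k\to\infty,\qquad\forall r. \tag{3.9}$$
Indeed, (3.6) gives this for one $r$, and convergence of the steps extends it to all $r$.

We first choose a suitable base time. For $j\ge1$, let $O_j$ be the union over $r$ of the open intervals with endpoints $t_j^r$ and $t_j^{r+1}$. Fix $T$ such that every live index moves before time $T$. The *pattern* of a time $b$ is the finite set consisting of

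- the pairs $(j,i)$ such that $j$ is live, $0\le i<T$, and $j$ moves at time $b+i$;
- the live indices $j\ge1$ such that $t_j^b\in O_j$.

Choose $b$ whose pattern is maximal among those containing the pattern of $0$, and put $b_k=b+r_k$. Membership in a pattern is an open condition. By (3.9) and $\omega[r_k]\to\omega$, the pattern of $b_k$ contains that of $b$ for large $k$, and so equals it.

Let $j\ge1$ be live. There are two possibilities.

If $t_j^b\notin O_j$, then $t_j^{b_k}=t_j^b$ for large $k$. To see this, note that the first moves of $j$ from times $b$ and $b_k$ onward occur after the same delay. They start at $t_j^b$ and $t_j^{b_k}$, respectively. For large $k$ they have the same sign and are longer than $|t_j^{b_k}-t_j^b|$. If the starting points differed, one would be interior to the move from the other. This is impossible, since neither belongs to $O_j$.

If $t_j^b\in O_j$, then by (3.9) it lies strictly between $t_j^{s_j}$ and $t_j^{s_j+1}$ for some $s_j\ge b$. Fix $\epsilon>0$ so that $[t_j^b-2\epsilon,t_j^b+2\epsilon]$ lies between these points for all such $j$.

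Let $w_k$ be the vector with components $t_j^{b_k}-t_j^b$ for live $j$, so that $w_k\to0$. Discard finitely many $k$ so that the equalities above hold, $\|w_k\|<\epsilon$, and $b_k$ exceeds $b+T$ and every $s_j$. Choose $k_0$ such that the span of $w_1,\dots,w_{k_0}$ contains all $w_k$.

For $k>k_0$, apply Lemma 3.1 with $N=b_k$, and put $\Delta=\Psi_b-\Psi_{b_k}$. Every live index moves during $[b,b+T)$, so $\Delta>0$. If $j\ge1$ is live and $t_j^b\in O_j$, the slope of $\psi_j$ varies by at most $\Delta/\epsilon$ within distance $\epsilon$ of $t_j^b$. If $0$ is live, Lemma 3.1(a) bounds $\Delta$ below by a positive number independent of $k$, while $\nabla\psi_0$ is $\kappa$-Lipschitz. All other terms have the same value at the times $b,b_1,\dots,b_k$.

Linearizing at time $b$, we obtain a vector $\xi$, depending on $k$, such that
$$|\Psi_{b_i}-\Psi_b-\langle\xi,w_i\rangle|\le c_1\Delta\|w_i\|,\qquad i\le k. \tag{3.10}$$
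Here and below, $c_1,c_2,c_3$ are independent of $k$. Since $0\le\Psi_b-\Psi_{b_i}\le\Delta$, we get $|\langle\xi,w_i\rangle|\le c_2\Delta$ for $i\le k_0$. By the choice of $k_0$, this implies $|\langle\xi,w_k\rangle|\le c_3\Delta\|w_k\|$. Taking $i=k$ in (3.10) gives
$$\Delta\le(c_1+c_3)\Delta\|w_k\|,$$
which is false for large $k$. **Q.E.D.**

The last step adapts Birkhoff's construction of recurrent points from minimal sets [Bir27].

**Proof of Theorem 3.1.** We claim that there is an $N$ such that every $\omega\in\Omega$ with $\|z^0\|=1$ has $\|z^r\|\le\frac12$ for some $r\le N$. Suppose not. By compactness, some element of $\Omega$ has $\|z^r\|\ge\frac12$ for all $r$. Consider the compact set
$$K=\{\omega\in\Omega\mid\|z^0\|=1,\ \|z^r\|\ge1\ \forall r\}.$$
For $\omega\in\Omega$ with $\inf_r\|z^r\|>0$, let $\Lambda(\omega)$ be the set of cluster points in $K$ of $\omega[r]/\|z^r\|$ as $r\to\infty$. This set is closed. It is nonempty, as we see by taking $r_k\ge k$ with $\|z^{r_k}\|\le(1+1/k)\inf_{r\ge k}\|z^r\|$. In particular, $K\ne\emptyset$.

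If $\omega'\in\Lambda(\omega)$, every normalized shift of $\omega'$ is again a cluster point of $\omega[r]/\|z^r\|$. Hence $\Lambda(\omega')\subseteq\Lambda(\omega)$.

By compactness and Zorn's lemma, there is a minimal nonempty closed set $K'\subseteq K$ that contains $\Lambda(\omega)$ for all $\omega\in K'$. For $\omega\in K'$, the set $\Lambda(\omega)$ has the same property. Thus $\Lambda(\omega)=K'$, so $\omega\in\Lambda(\omega)$. This contradicts Lemma 3.2 and proves the claim.

By shifting and scaling, the claim shows that from any time with $z^r\neq0$, the norm $\|z^r\|$ is halved within $N$ steps. If $z^r=0$, it stays zero. With (3.5), we obtain $\|z^r\|\le2c^N2^{-r/N}\|z^0\|$. Now (3.4) and (3.5) give (3.3) with $\beta=2^{-1/N}$, and also $\phi(x^r)\to0$. **Q.E.D.**

The structure (1.1) cannot be dropped. Let $F(x)=\max\{|x_1+\epsilon x_2|,|x_2-\epsilon x_1|\}$ with $0<\epsilon<1$, and put $\gamma=(1-\epsilon)/(1+\epsilon)$. Start cyclic coordinate descent from $(\gamma,1)$ with the second coordinate. Each step turns the iterate through a right angle and multiplies it by $\gamma$. The steps satisfy (3.1) with $D=0$, and (3.2) holds with $\tau=2$ and $B=1$. Yet $\gamma\to1$ as $\epsilon\to0$. Smooth convex costs on which coordinate descent fails to converge are constructed in [BoP22].

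## 4 Linear Convergence of Line Search Methods

In this section Assumption 1.1 holds and $\mathcal A$ is a finite set of nonzero vectors.

**Line Search Method.** Given $x^r\in\operatorname{dom}F$, choose $a\in\mathcal A$ and obtain $x^{r+1}$ by a line search along $a$.

When $\mathcal A$ consists of the coordinate vectors, this is coordinate descent. We fix one of two rules for the choice of $a$.

**Almost Cyclic Rule.** For a fixed $B\ge|\mathcal A|$, any $B$ consecutive iterations use all of $\mathcal A$.

**Gauss–Southwell Rule.** For a fixed $\gamma\in(0,1]$, the chosen direction satisfies $\rho_a(x^r)\ge\gamma\rho_{\mathcal A}(x^r)$.

**Theorem 4.1.** Let $\mathcal L=\{x\in\operatorname{dom}F\mid F(x)\le\zeta\}$, where $v^*<\zeta\le\infty$. The following are equivalent.

(a) For some $\tau$, we have $\phi\le\tau\rho_{\mathcal A}$ on $\mathcal L$.

(b) For some $C$ and $\beta<1$, every run started in $\mathcal L$ converges to a point of $X^*$ and satisfies (3.3).

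The constants in either statement depend only on those in the other and on $E$, $\kappa$, $\mathcal A$ and the rule.

**Proof.** A line search along $a$ is stable with $V=\mathbb Ra$ and any $\theta<1$. Indeed, the points $w$ in (3.1) lie on the same side of $y$ as $x$, and $y$ is the nearest minimizer. Lemma 2.3 gives $\|d^r\|\le c\phi(x^r)$. Under the almost cyclic rule it also gives
$$\rho_a(x^r)\le c\sum_{s=r}^{r+B-1}\|d^s\|,\qquad\forall a\in\mathcal A, \tag{4.1}$$
by comparing $x^r$ with the result of the next search along $a$. Under the Gauss–Southwell rule, (4.1) holds with $B=1$. Thus (a) implies (3.2), and Theorem 3.1 gives (b).

Conversely, compare $x^r$ in Lemma 2.3 with the result of a line search from $x^0$. This gives $\|d^r\|\le c(\|x^r-x^0\|+\rho_{\mathcal A}(x^0))$. By induction, $\|x^N-x^0\|\le((1+c)^N-1)\rho_{\mathcal A}(x^0)$. If (b) holds and $C\beta^N\le\frac12$, then $\phi(x^0)\le2\|x^N-x^0\|$, which proves (a). **Q.E.D.**

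We can now say which sets of directions make the rate independent of the cost.

**Theorem 4.2.** Fix $E$, $\kappa$, $\mathcal A$ and the rule, and let $S$ have rank $n$. There exist $C$ and $\beta<1$ such that (3.3) holds with $x^\infty\in X^*$ for all costs satisfying Assumption 1.1 and all runs if and only if $\mathcal A$ contains a multiple of every vector in $\mathcal E$.

**Proof.** Sufficiency follows from Theorems 2.1 and 4.1.

Suppose that $\mathcal A$ contains no multiple of some $a\in\mathcal E$. Let $Q(x)$ be the sum of $\|E_jx\|^2$ over those $j\ge0$ with $E_ja=0$. By Lemma 2.2(b), $Q$ vanishes only on $\mathbb Ra$, so it is positive on $\mathcal A$. For the cost $Q(x)+\epsilon\|Ex\|^2$ we therefore have $\rho_{\mathcal A}(a)=O(\epsilon)$, while $\phi(a)=\|a\|$. No single $\tau$ serves for all $\epsilon>0$. By Theorem 4.1, no single pair $C,\beta$ does either. **Q.E.D.**

For example, to minimize $\sum_ig_i(x_i)$ subject to $\sum_ix_i=1$, it suffices to cycle through exchanges between pairs of variables. The rate depends only on $n$ and $B$, whatever the closed convex functions $g_i$ may be. For sums of convex functions of the $x_i$ and of the differences $x_{i+1}-x_i$, the directions are the indicator vectors of the $n(n+1)/2$ intervals of indices. When $S$ is the identity, as for box constraints, $\mathcal E$ consists of the coordinate vectors and the circuits of $E_0$. Adding those circuits removes the dependence on $q$ and the bounds exhibited in [GlI26, Theorem 4].

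For a single cost, fewer directions may suffice. We settle the case of an unconstrained minimum of finite order. Suppose that, with $x^*\in X^*$ and $t_j^*=E_jx^*$, the function $g_0$ is twice differentiable at $t_0^*$ and
$$g_j(t_j^*+s)=g_j(t_j^*)+\pi_js+(c_j+o(1))|s|^{p_j}\quad\text{as }s\to0,\qquad j\ge1, \tag{4.2}$$
where $c_j>0$ and $p_j>1$. Such an expansion exists if $g_j$ is strictly convex and analytic near $t_j^*$. Put $p_0=2$ and
$$U_p=\{u\mid E_ju=0\text{ for all }j\text{ with }p_j<p\}.$$

**Theorem 4.3.** Under these hypotheses, the statements of Theorem 4.1 hold for some $\zeta>v^*$ if and only if
$$U_p=\ker E+\operatorname{span}(\mathcal A\cap U_p),\qquad\forall p\in\{p_0,\dots,p_m\}. \tag{4.3}$$

**Proof.** We may take $h_j$ to be $g_j$ minus its tangent at $t_j^*$. Then $X^*=x^*+\ker E$, the cost is invariant under translations in $\ker E$, and $\phi(x)\to0$ as $F(x)\to v^*$.

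Suppose that (4.3) holds but Theorem 4.1(a) fails for every $\zeta$. Then there are points $x_k=x^*+\epsilon_ku_k$ with $\epsilon_k\downarrow0$ and $\rho_{\mathcal A}(x_k)=o(\epsilon_k)$, where the $u_k$ are unit vectors orthogonal to $\ker E$ and converge to some $u$. Let $p$ be the least $p_j$ with $E_ju\ne0$, so that $u\in U_p$. Define
$$P(w)=\lim_{\epsilon\downarrow0}\epsilon^{-p}\sum_{p_j\ge p}h_j(t_j^*+\epsilon E_jw).$$
The limit is locally uniform. The function $P$ is differentiable and positively homogeneous of degree $p$, and $P(u)>0$.

Along $a\in\mathcal A\cap U_p$, the terms with $p_j<p$ are constant. Since $\rho_a(x_k)=o(\epsilon_k)$, the value $s=0$ minimizes $P(u+sa)$. By (4.3), $\nabla P(u)$ is orthogonal to $U_p$. Hence $pP(u)=\langle\nabla P(u),u\rangle=0$, a contradiction.

Conversely, suppose that for some $p$ the right side $W$ of (4.3) omits a vector $u\in U_p$. For large $k$, let $x_k$ minimize $F$ on $x^*+u/k+W$. It exists because the $h_j$ have compact level sets. Then $\epsilon_k=\phi(x_k)$ is positive and tends to zero, and $F(x_k)-v^*=O(\epsilon_k^p)$.

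For $a\in\mathcal A\cap U_p$ we have $\rho_a(x_k)=0$. For any other $a\in\mathcal A$ and fixed $s\ne0$, some term of (2.1) at $x_k+s\epsilon_ka$ has exact order $\epsilon_k^{p_j}$ with $p_j<p$. Thus $F(x_k+s\epsilon_ka)>F(x_k)$ for large $k$. Hence $\rho_{\mathcal A}(x_k)=o(\epsilon_k)$, and (a) fails for every $\zeta$. **Q.E.D.**

The subspaces $U_p$ are nested, so $n$ suitably chosen directions always satisfy (4.3). If all terms with $E_j\ne0$ have the same order, quadratic or not, unmodified coordinate descent satisfies it.

## 5 Linear Convergence of Gradient Projection, Matrix Splitting and Coordinate Descent

In this section Assumption 1.2 replaces Assumption 1.1. Line searches remain well defined. If $\bar Ea\ne0$, the level sets on the line are compact by Lemma 2.5(a). Otherwise $F$ is affine and bounded below on a closed interval of the line, and infinite elsewhere on it.

Fix $\epsilon>0$. A step from $x$ to $y=x+d$ in $\operatorname{dom}F$ is a *projection step* if there is a vector $e$ such that
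$$y=[y-\nabla f(x)-e]^+,\qquad\|e\|\le\|d\|/\epsilon,\qquad f(y)\le f(x)+\langle\nabla f(x)+e,d\rangle-\epsilon\|d\|^2. \tag{5.1}$$

If $\nabla f$ is $L$-Lipschitz, gradient projection with stepsize $\alpha\in[\epsilon,2/(L+2\epsilon)]$ satisfies (5.1) with $e=d/\alpha$. Next let $f$ be quadratic with Hessian $M_1+M_2$, where the symmetric part of $M_1-M_2$ has least eigenvalue $\gamma>0$. The inexact splitting step of [LuT92] has $e=M_1d-h$ with $\|h\|\le(\gamma/2-\epsilon)\|d\|$. It satisfies (5.1), after decreasing $\epsilon$ if necessary.

**Theorem 5.1.** Let each step of $\{x^r\}\subset\operatorname{dom}F$ be a projection step or a line search along a vector from a fixed finite set. Suppose that any $B$ consecutive iterations include a line search along each vector of $\mathcal E_\flat$, together with one of the following:

(i) a projection step;

(ii) when $X$ is a box, a line search along each coordinate;

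(iii) when $X$ is a box, a line search from some $x^s$ along a coordinate $i$ with $|R_i(x^s)|\ge\epsilon\|R(x^s)\|$.

Then $\{x^r\}$ converges at least linearly to a point of $X^*$.

**Proof.** We write $c$ for constants independent of $r$, and put $D_f(w,y)=f(w)-f(y)-\langle\nabla f(y),w-y\rangle$. For a projection step, the first relation in (5.1) means that
$$\langle\nabla f(x)+e,w-y\rangle\ge0,\qquad\forall w\in X. \tag{5.2}$$
Taking $w=x$ shows that the cost falls by at least $\epsilon\|d\|^2$. Thus $\{f(x^r)\}$ is nonincreasing. By Lemma 2.5(a), $\nabla f$ and $R$ are Lipschitz continuous on the initial level set.

We first show that $d^r\to0$. This is now clear for projection steps. A line search with $\bar Ea\ne0$ lowers the cost by at least $D_f(x^r,x^{r+1})$. Strict convexity of $g$ on a compact set then forces $\bar Ed^r\to0$, and hence $d^r\to0$, along those steps. A line search with $\bar Ea=0$ is null if $\langle q,a\rangle=0$. Otherwise it lowers the cost by a fixed positive multiple of its length.

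Next we verify the second inequality of (3.2). A projection step has $\|R(x)\|\le2\|d\|+\|e\|$, by nonexpansiveness of the projection. If $X$ is a box, $R_i$ vanishes after a search along coordinate $i$. In each of the cases (i)–(iii), Lipschitz continuity of $R$ therefore gives
$$\|R(x^r)\|\le c\sum_{s=r}^{r+B-1}\|d^s\|.$$
By Lemma 2.3, the same bound holds for $\rho_{\mathcal E_\flat}(x^r)$. Theorem 2.2 now gives the required inequality. Moreover, (2.3) gives $f(x^r)\to v^*$, so $\bar Ex^r\to t^*$.

For the rest of the proof, absorb into $g_0$ every $g_j$ with $1\le j\le l$ and $g_j''(t_j^*)>0$. Let $\tilde F$ be given by Lemma 2.5(b) for this grouping, and let $D$ refer to $\tilde F$. For large $r$, we have $\tilde F=F$ on a ball of fixed radius about $x^r$. Since $d^r\to0$, late line searches for $F$ are also line searches for $\tilde F$. They are therefore stable, and they satisfy $\|d^r\|\le c\phi(x^r)$ by Lemma 2.3.

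It remains to prove these two properties for a late projection step from $x$ to $y=x+d$. Let $\bar x$ be the point of $X^*$ nearest to $x$. By (5.2) and optimality of $\bar x$,
$$\langle\nabla f(x)-\nabla f(\bar x)+e,\ \bar x-x-d\rangle\ge0.$$
By (5.1) and convexity, $\epsilon\|d\|^2\le\langle e,d\rangle$. Hence $\epsilon\|d\|^2\le c\phi(x)(\phi(x)+\|d\|)$, so $\|d\|\le c\phi(x)$.

For stability, put
$$\Gamma(w)=f(w)-f(y)-\langle\nabla f(x)+e,w-y\rangle.$$
By (5.1), $\Gamma(x)\ge\epsilon\|d\|^2$, and $\|\nabla\Gamma(w)\|\le c\|d\|$ when $\|w-x\|\le\|d\|$. So for a small fixed $\theta$, we have $\Gamma(w)\ge\frac\epsilon2\|d\|^2$ whenever $\|w-x\|\le\theta\|d\|$. For such $w$, (5.2) gives
$$F(w)-F(y)\ge\Gamma(w),\qquad F'(y;w-y)\ge\Gamma(w)-D_f(w,y).$$
The smooth terms left outside $g_0$ have zero second derivative at $t^*$. Hence $D_f(w,y)\le D(w,y)+\frac\epsilon4\|d\|^2$ for late steps. Also $D(w,y)\le c\|d\|^2$. Taking $\theta\le\epsilon/(4c)$, we obtain (3.1) with $V=\mathbb R^n$ whenever $d\neq0$.

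Theorem 3.1 now applies to $\tilde F$ and a tail of $\{x^r\}$. **Q.E.D.**

When $l=0$, no additional searches are required, and we recover the linear convergence of all three methods of [LuT92], under both coordinate rules. When $l>0$, the additional searches cannot in general be omitted. For $(x_1-x_2)^2+(x_1+x_2)^4$, the coordinate vectors violate (4.3), and $\mathcal E_\flat$ supplies the missing direction $(1,1)$.

## 6 Conclusion and Extensions

We have shown that the error bound and the linear convergence results of Luo and Tseng extend to univariate terms without curvature, once finitely many line searches are added. For line search methods, an error bound in terms of step lengths is both necessary and sufficient. The elementary directions make the rate independent of the univariate terms, of $q$, and of the starting point.

Three limitations remain. First, the constants of Theorem 3.1 come from compactness, and we have no explicit estimate of them. Second, the sets $\mathcal E$ and $\mathcal E_\flat$ can be exponentially large, although Theorem 4.2 shows that no vector of $\mathcal E$ can be spared if the rate is to be uniform. Third, the degenerate part of the cost must be a sum of univariate terms. It would be interesting to know whether adaptively chosen search directions can give comparable results for degenerate terms in several variables.
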